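# Order-Optimal Redundancy and Edit Smoothness of Seeded Universal Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressor that comes close to the entropy may rewrite much of its output when one input symbol is inserted or deleted. We study how much of this is necessary for zero-error codes that use a public random seed. Such a code is $\Delta$-smooth if, for every input and every single edit, the two codewords are at expected edit distance at most $\Delta$. All expectations are over the seed only.

For a fixed alphabet and a fixed order $k$, we construct an $O(\log(1/\varepsilon))$-smooth code whose expected length on every string $x$ of length $n$ is at most $nH_k(x)+\varepsilon n+O(\log(n/\varepsilon))$, where $H_k$ is the empirical entropy. Encoding and decoding take time $n\varepsilon^{-O(1)}$. With a matching lower bound, this shows that the best smoothness at redundancy $r$ is $\Theta(\log(n/r))$ for $C\log n\le r\le n/64$. In particular, logarithmic redundancy and logarithmic smoothness can be achieved together in polynomial time. We also show, without a running-time guarantee, that every lossless compressor has an $O(\log^3 n)$-smooth seeded version that uses only $O(\log n)$ more bits in expectation on every input.

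## 1 Introduction

Backup and synchronization systems work best when similar files have similar stored forms. Compression tends to destroy this similarity. In arithmetic coding, one edit can change all later output bits. A fixed Huffman code keeps the change local, but generally loses a constant number of bits per symbol. If the code is fitted to the file, the edit may also change the codebook.

Montanari and Mossel [1] introduced smooth compression for substitutions. They reached the entropy with a bounded Lipschitz constant for a dense set of known memoryless sources. Vatedka and Tchamkerten [2] gave a universal code, also for substitutions, that supports local decoding and update. Varshney et al. [3] studied edit distance between codewords under a probabilistic editing model. Dynamic succinct data structures support insertions and deletions [4], but the representation of the sequence then depends on its update history. Work on the sensitivity of compressors [5, 6] concerns the length of the output and not its content.

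For insertions and deletions, Luo, Gabrys, and Farnoud [7], following [8, 9], quantize the empirical distribution before building a Huffman code. They bound the KL distortion and the probability that an edit changes the codebook. The underlying question is how many compressed bits an edit must change at a given redundancy, when any code may be used.

**Table 1: Comparison with prior work.**

| Work | Inputs and edits | Redundancy | Effect of one edit |
|---|---|---|---|
| [1] | Known i.i.d. source from a dense set; substitutions | $o(n)$ | $O(1)$ bits, worst case |
| [2] | Unknown i.i.d. source; substitutions | $\varepsilon n$ | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ bits, averaged over the source |
| [7] | Random types; deletions | Huffman and quantization losses | Bound on the probability of a codebook change |
| Theorem 11 | Every string; all edits | $\varepsilon n+O(\log\frac n\varepsilon)$ over $nH_k$ | $O(\log\frac1\varepsilon)$ bits, averaged over the seed |
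| Theorem 16 | Every string; all edits | $O(\log n)$ over any compressor | $O(\log^3 n)$ bits, averaged over the seed |

In this paper, we answer this question up to a constant factor for universal codes with a public seed, in the worst case over files and edits. The Chained Hash Code (CHC) has redundancy that decreases exponentially with the number of bits an edit may change (Theorem 11). No seeded code does better in order (Theorem 12 and Corollary 13). The Grammar Hash Code (GHC) shows that polylogarithmic smoothness costs only $O(\log n)$ bits for any compressor, including Lempel–Ziv coding and the map to a shortest program (Theorem 16).

CHC has no codebook. It cuts the file into short pieces and stores a hash of each pair of consecutive new pieces. The probability model only decides how many hash bits are kept. An edit therefore changes a few hashes, and a small change of the model only trims or extends others. The main difficulty is to round the ideal, real-valued lengths to integers. Rounding each length separately wastes bits, while rounding the cumulative sums lets one edit affect all later lengths. We use a rounding for which both the accumulated error and the effect of an edit are logarithmic (Lemma 4).

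Several tools come from earlier work. The quantized model follows [7]. The parsing is related to synchronizing sets [10] and locally consistent decompositions [11]. The decoder follows the idea of convolutional source coding [12], and the rounding uses the random levels of a skip list [13]. GHC combines randomized recompression [14, 15], the feature sets of Cormode and Muthukrishnan [16], sparse parity hashing [17], and compression by fingerprints [18]. We prove the properties that we need.

Our guarantees are for files and edits chosen independently of the seed. We do not obtain a deterministic worst-case Lipschitz bound or local decoding. The exponent in the running time of CHC is large.

## 2 Preliminaries

Logarithms are to base 2. Let $\Sigma$ be an alphabet of size $m\ge2$. The edit distance $\mathrm{ed}(x,x')$ counts insertions, deletions, and substitutions. Strings at distance one are *neighbors*. We write $y(i,j]$ for $y_{i+1}\cdots y_j$.

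Let $H_0(x)$ be the entropy of the type of $x$. For $\sigma\in\Sigma^k$, let $x_\sigma$ list the symbols that follow the occurrences of $\sigma$ in $x$. The empirical entropy of order $k$ is defined by $|x|H_k(x)=\sum_\sigma|x_\sigma|H_0(x_\sigma)$. Implied constants depend only on $m$ and $k$.

**Definition 1.** A *seeded code* on $\Sigma^*$ or $\Sigma^{\le n}$ is a random map $f$ into $\{0,1\}^*$ that is injective for every value of the seed. It is *$\Delta$-smooth* if, for all $x,x'$ in its domain,
$$\mathbb E\,\mathrm{ed}(f(x),f(x'))\le\Delta\,\mathrm{ed}(x,x').$$

The seed is drawn once and is known to the encoder and decoder. By the triangle inequality, it is enough to check smoothness for neighbors.

For a binary string $s$, let $g$ be the reflected Gray code of $|s|+1$, without leading zeros, and set $\langle s\rangle=1^{|g|}0\,g\,s$. This encoding is prefix-free. The Gray codes of consecutive integers are neighbors, so
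$$|\langle s\rangle|=|s|+O(\log(|s|+2)),\qquad \mathrm{ed}(\langle s\rangle,\langle s'\rangle)\le3\,\mathrm{ed}(s,s').\tag{1}$$
For real $u,u'$ and $\theta$ uniform on $[0,1)$,
$$\mathbb E\bigl|\lfloor u+\theta\rfloor-\lfloor u'+\theta\rfloor\bigr|=|u-u'|.\tag{2}$$

## 3 Parsing and Model

Until Section 4.5, the input is binary. Fix a sufficiently large integer $b$, and set $B=2^b$ and $\tau=46b$.

### 3.1 Pieces

Let $y$ be a string over a finite alphabet $\Gamma$, and set $y_i=\#\notin\Gamma$ for $i\le0$. A *parsing rule* is a map $\Lambda$ from strings of length $12\tau$ to $\{\tau,\ldots,4\tau-1\}$. Set $e_0=0$ and
$$e_t=e_{t-1}+\Lambda\bigl(y(e_{t-1}-12\tau,e_{t-1}]\bigr),$$
and let $T$ be the last index with $e_T\le|y|$. The $t$th *phrase* is $y(e_{t-1},e_t]$. The $t$th *piece* is this phrase together with its context,
$$z_t=y(e_{t-1}-12\tau,e_t].$$
We set $z_0=\#^{12\tau}$ and write $z(y)=(z_0,\ldots,z_T)$. Each piece determines the length of the next phrase.

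**Lemma 2 (Stable parsing).** There is a random parsing rule with the following property. If $y'$ is obtained from $y$ by replacing a substring of length at most $\tau$ with a string of length at most $\tau$, then $\mathbb E\,\mathrm{ed}(z(y),z(y'))=O(1)$. Here each piece counts as one symbol.

The proof is in Appendix A. It covers periodic strings as well.

### 3.2 Tokens and weights

The *tokens* are $0^B$ and $0^r1$ for $0\le r<B$. Every binary string $x$ is uniquely a sequence of tokens followed by fewer than $B$ zeros. The *size* of a token $u$ is $s(u)=\lfloor\log|u|\rfloor+1\le b+1$.

Form $y(x)$ by writing each token $u$ as a single letter followed by $s(u)-1$ blanks. The pieces of $x$ are those of $y(x)$. A token belongs to the phrase that contains its letter. Let $Z$ be the set of pieces that occur for some input and some parsing rule. For fixed $\Lambda$, let $\mathrm{next}(z)$ be the set of pieces that can directly follow $z$.

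For an integer *model index* $1\le j\le3B/4$, set $p=j/B$ and assign to the bits 1 and 0 the costs
$$\gamma_1=\frac{\lceil B\log\frac1p\rceil}{B},\qquad \gamma_0=\frac{\lceil B\log\frac1{1-p}\rceil+b+1}{B}.$$
The cost of a piece is the total cost of the bits in the tokens of its phrase. Its *weight* $w_j(z)$ is the minimum of this cost and $W=\lceil\log|Z|\rceil+15b$.

**Lemma 3.** Let $x$ have length $N$, $N_1$ ones, and pieces $z_0,\ldots,z_T$. Set $\hat p=N_1/N$, with $\hat p=0$ if $N=0$. Then:

(a) $|Z|=2^{O(b)}$, $T\le N$, and $15b\le w_j(z)\le W=O(b)$ for all $z\ne z_0$.

(b) $\sum_{z'\in\mathrm{next}(z)}2^{-w_j(z')}\le1+B^{-15}$ for all $z\in Z$.

(c) If $\hat p\le j/B\le\hat p+2/B$, then $\sum_{t\ge1}w_j(z_t)\le NH_0(x)+O(Nb/B)$.

(d) If $j+1\le 3B/4$, then $\sum_{t\ge1}|w_{j+1}(z_t)-w_j(z_t)|=O(N_1/j+N/B)$.

*Proof.* There are at most $2^s$ tokens of size $s$, and hence at most $4^S$ token sequences of total size $S$. A piece is determined by its length, its initial padding or blanks, and tokens of total size at most $16\tau+b$. Thus $|Z|=2^{O(b)}$. Also, $T\le|y(x)|\le N$.

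The token $0^B$ costs at least $b+1$. Since $(1-p)^rp\le\min\{3/4,1/(r+1)\}$, the token $0^r1$ costs at least one third of its size. The tokens of a phrase have total size at least $\tau-b=45b$. This proves (a).

The piece $z$ determines the length of the next phrase and its number of initial blanks. The tokens of that phrase are read until their sizes first fill the remaining length. The members of $\mathrm{next}(z)$ therefore correspond to distinct words of a binary prefix code. Their costs are at least their Bernoulli$(p)$ self-informations, so $\sum2^{-\mathrm{cost}}\le1$. Capping at $W$ adds at most $|Z|2^{-W}\le B^{-15}$. This proves (b).

For (c), use $\gamma_1\le\log(1/\hat p)+1/B$ when $N_1>0$, and $\gamma_0\le\log(1/(1-\hat p))+O(b/B)$. For (d), increasing $j$ by one changes $\gamma_1$ by $O(1/j)$ and $\gamma_0$ by $O(1/B)$. ∎

### 3.3 Rounding

A *random level* is a variable $l\in\{0,\ldots,b\}$ with $\Pr(l\ge i)=2^{-i}$ for $0\le i\le b$.

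**Lemma 4 (Stable rounding).** There is a rule that maps reals $c_1,\ldots,c_D$, levels $l_1,\ldots,l_D$, and $\theta\in[0,1)$ to integers $a_1,\ldots,a_D$ such that:

(a) $a_i$ depends only on $\theta$ and the first $i$ reals and levels, and $|\sum_{i\in I}(a_i-c_i)|\le2b+2$ for every interval $I$.

If the levels are independent random levels and $\theta$ is uniform and independent of them, then also:

(b) Inserting or deleting one term, with its level, changes the other integers by $O(b+D/B)$ in expected $\ell_1$ distance.

(c) Replacing $c$ by $c'$ changes the integers by $O(b+D/B)\,\|c-c'\|_1$ in expected $\ell_1$ distance.

The proof is in Appendix B.

## 4 Chained Hash Code (CHC)

### 4.1 Definition

The seed consists of the following independent objects:

- the parsing rule $\Lambda$ of Lemma 2;
- a uniform *label* $\lambda(z)\in\{0,1\}^{3b}\setminus\{0^{3b}\}$ for each $z\in Z$;
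- for each label, a random level and a *mark* that is present with probability $1/B$;
- a uniform string $h(v,v')\in\{0,1\}^W$ for each $v\in Z$ and $v'\in Z\cup\{\bot\}$;
- $\theta_1$ uniform on $[1/3,2/3]$, and $\theta_2,\theta_3$ uniform on $[0,1)$.

**Header.** If the fraction of ones in $x$ exceeds $\theta_1$, complement $x$. The resulting fraction $\hat p$ is at most $2/3$. Set
$$j=\lfloor B\hat p+\theta_2\rfloor+1.$$
Then $\hat p<j/B\le\hat p+2/B\le3/4$. The header records whether $x$ was complemented, the index $j$, the tokens after the last phrase, and the number of remaining zeros. It has a fixed length of $O(b)$ bits.

**Blocks.** Divide $z_0,\ldots,z_T$ into *blocks*. A block starts at position 0 and at every position whose label is marked. There are three kinds of positions:

- A position is a *literal* if it starts a block, or if the latest earlier position in its block with the same label holds a different piece.
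- It is *new* if it does not start a block and its label has not yet appeared in the block.
- Otherwise it is a *repeat*.

The *label stream* has one entry for each $t\ge1$. For a literal, the entry is $0^{3b}$ followed by the $O(b)$-bit index of $z_t$ in $Z$. Otherwise it is $\lambda(z_t)$. The stream determines the blocks and the kind of each position. It also determines all pieces once the new ones are known.

**Hashes.** In a block, let $v_0$ be the first piece and $v_1,\ldots,v_D$ the pieces at the new positions, in order. We call this list the *dictionary*. Its labels are distinct.

Apply Lemma 4 to $c_i=w_j(v_i)-3b$, using the levels of the labels $\lambda(v_i)$ and the number $\theta_3$. By Lemmas 3(a) and 4(a), the resulting integers satisfy $9b\le a_i\le W$. Set $v_{D+1}=\bot$ and $a_{D+1}=9b$. The *hash string* of the block is
$$H=h(v_0,v_1)(0,a_1]\;\;h(v_1,v_2)(0,a_2]\;\cdots\;h(v_D,v_{D+1})(0,a_{D+1}].$$
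Its $D+1$ factors are called *segments*.

**Patches.** The encoder runs the search of Section 4.2 on each block. The *patch* of the block is the bit 0 if the search succeeds. Otherwise it is the bit 1 followed by the indices of $v_1,\ldots,v_D$.

The codeword $f(x)$ consists of the header, $\langle\text{label stream}\rangle$, the strings $\langle H\rangle$ of all blocks, and the patches of all blocks. We write $F_j(x)$ for the part after the header, computed with index $j$ and without complementing.

**Lemma 5 (Block size).** Fix any sequence over $Z$ that starts with $z_0$, and a position $t$. Let $D(t)$ be the number of new positions in its block.

(a) For every fixed $\lambda$ and integer $q\ge0$, $\Pr(D(t)\ge2q)\le2e^{-q/B}$. In particular, $\mathbb E\,D(t)=O(B)$.

(b) If $t\ge1$, then $t$ is a literal with probability at most $4/B$.

*Proof.* The block contains $D(t)+1$ distinct labels. If this exceeds $2q$, then the first $q$ distinct labels seen going backward from $t$, or the first $q$ seen going forward from $t+1$, are all unmarked. This proves (a).

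Position $t$ starts a block with probability $1/B$. Going backward from $t$, list the distinct pieces other than $z_t$. If $t$ is a literal of the other kind, there are two possibilities.

First, one of the first $B^2$ listed pieces may have label $\lambda(z_t)$. This has probability at most $2/B$. Otherwise, the list has at least $B^2$ pieces and the first $B^2$ all have unmarked labels. Reveal their labels and marks in turn. Each has an unseen label with probability at least $1/2$, so this event has probability at most $(1-1/(2B))^{B^2}\le1/B$. ∎

### 4.2 Decoding

A *candidate* for a block is a list $(v'_1,\ldots,v'_i)$, $i\le D$, with $v'_0=v_0$, that satisfies two conditions for each $t\le i$:

- $\lambda(v'_t)=\lambda(v_t)$;
- $v'_t\in\mathrm{next}(z)$, where $z$ is the piece before the $t$th new position, as reconstructed from the label stream and $v'_1,\ldots,v'_{t-1}$.

By Lemma 4(a), a candidate determines its own lengths $a'_1,\ldots,a'_i$, and hence its first $i$ segments. It *passes* if their concatenation is a prefix of $H$. A candidate of length $D$ is *accepted* if its complete hash string equals $H$.

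The search lists the passing candidates of lengths $1,2,\ldots,D$ by extending the previous list. It fails if $D>B^2$, if a list has more than $B^9$ members, or if a wrong candidate is accepted. The true dictionary always passes and is accepted.

The decoder runs the search when the patch is 0 and reads the dictionary from the patch otherwise. It recovers $x$ and the end of the codeword. Thus $f$ is injective and prefix-free for every seed.

**Lemma 6 (Search failure).** Fix $x$, $\Lambda$, $j$, and a position $t$. Let $\mathcal F_t$ be the event that the search fails on the block containing $t$. Then
$$\Pr(\mathcal F_t)=O(B^{-3}),\qquad \mathbb E[D(t)\mathbf 1_{\mathcal F_t}]=O(B^{-1}).$$

*Proof.* Call $\lambda$ *balanced* if, for every $z\in Z$ and every label $\alpha$,
$$\sum_{z'\in\mathrm{next}(z):\ \lambda(z')=\alpha}2^{3b-w_j(z')}\le1+B^{-2}.\tag{3}$$
By Lemma 3, the sum has mean at most $1+3B^{-3}$. Its terms are independent, and the squares of their ranges sum to at most $2B^6B^{-15}$. Hoeffding's inequality bounds the probability of an excess of $B^{-3}$ by $e^{-B^3}$. There are $2^{O(b)}$ choices of $(z,\alpha)$, so $\lambda$ is balanced with probability at least $1-e^{-B}$.

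Condition on the whole seed except $h$. Assume that $\lambda$ is balanced and $D\le B^2$. An *$(i,q)$-detour* is a candidate of length $q\ge i$ that agrees with the dictionary before index $i$ and differs from it at every index $i,\ldots,q$. For such a detour, consider the pairs
$$(v'_{i-1},v'_i),\ \ldots,\ (v'_{q-1},v'_q),\ (v'_q,v_{q+1}).$$
The second coordinate of each pair identifies its index, since the dictionary has distinct labels. Hence these pairs differ from each other and from all true pairs. Their values under $h$ are therefore independent of each other and of $H$. By Lemma 4(a), the detour passes with probability at most
$$2^{-(a'_i+\cdots+a'_q)}\le4B^2\prod_{s=i}^q2^{3b-w_j(v'_s)}.$$

Sum over $v'_q,v'_{q-1},\ldots,v'_i$ in turn using (3), and then over the at most $B^4$ pairs $(i,q)$. The expected number of passing detours is at most
$$B^4\cdot4B^2(1+B^{-2})^{B^2}\le11B^6.$$
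With probability at least $1-11B^{-3}$, there are fewer than $B^9$ of them.

Say that a passing detour *rejoins* if it still matches $H$ after the segment for $(v'_q,v_{q+1})$ is appended. That segment has at least $9b$ further independent bits. Hence some detour rejoins with probability at most $11B^{-3}$. If none does, every passing wrong candidate is a detour, and no wrong candidate is accepted.

The conditional failure probability is therefore at most $22B^{-3}$. Both claims follow from this bound, the bound on unbalanced $\lambda$, and Lemma 5(a). ∎

Summing over positions, the patches of all failed blocks together have expected length
$$O(Nb/B^3).\tag{4}$$

### 4.3 Redundancy bound

**Proposition 7.** For every binary $x$ of length $N$, and conditionally on any $\theta_1,\theta_2$,
$$\mathbb E|f(x)|\le NH_0(x)+O\bigl(Nb/B+b+\log(N+2)\bigr).$$

*Proof.* A repeat uses $3b\le w_j(z_t)$ bits. By Lemma 4(a), the labels and segments of the new positions in a block use at most their total weight plus $2b+2$ bits. Lemma 3(c) bounds the sum of all weights.

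Each literal uses $O(b)$ bits. Each block uses a further $O(b+\log(D+1))=O(b+D/B)$ bits for its last segment, its length field, and its patch bit. By Lemma 5(b), the expected numbers of literals and blocks are at most $1+4N/B$. The values $D$ sum to at most $N$.

The remaining terms are the header, the length field of the label stream, and (4). Complementing does not change $H_0$. ∎

### 4.4 Smoothness

We first keep the model index fixed and then allow it to change.

**Lemma 8.** For neighbors $x,x'$ and every index $j$, $\mathbb E\,\mathrm{ed}(F_j(x),F_j(x'))=O(b)$.

*Proof.* A run $0^r1$ is tokenized as $\lfloor r/B\rfloor$ copies of $0^B$ and one further token. Changing its length by one, splitting it, or joining two runs takes $O(1)$ token edits. The same holds for the final run of zeros. Each token edit replaces at most $b+1\le\tau$ letters of $y(x)$. By Lemma 2, the piece sequences $z,z'$ have edit distance $d$ with $\mathbb E\,d=O(1)$. Condition on $\Lambda$. We show that the expected cost is $O(bd)$.

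*Step 1 (labels and hashes).* These parts are defined for arbitrary sequences of pieces starting with $z_0$. By the triangle inequality, it suffices to consider the insertion of one piece $u$ after position $t$. Condition on $\lambda$, and let $D=D(t)$ before the insertion.

Suppose $\lambda(u)$ is unmarked. Then $u$ joins the block of $t$. The only other position that can change its kind is the next one in this block with label $\lambda(u)$. Thus the label stream changes by $O(b)$ edits.

If $\lambda(u)$ appeared earlier in the block, the dictionary is unchanged. Otherwise, the old entry with this label, if any, is deleted, and then $u$ is inserted. Each of these operations changes the hashed pairs of $O(1)$ segments, at a cost of $O(W)$. Every other segment remains a prefix of the same table entry, so its cost is the change in its length. The labels in each dictionary are distinct, so their levels are independent. Lemma 4(b) bounds the expected total change in length by $O(b+D/B)$. By Lemma 5(a) and (1), this case contributes $O(b)$.

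Suppose $\lambda(u)$ is marked. The block then splits in two. A position can change its kind only if it is the first occurrence of its label in the second part. There are at most $D+1$ such positions. The old hash string and the two new ones have total length $O(b(D+1))$. This case has probability $1/B$, and marking a label cannot increase $D$. It therefore also contributes $O(b)$.

*Step 2 (patches).* Fix an alignment of $z$ and $z'$ with $d$ edits that matches their positions 0. Call a position *disturbed* if it is edited or directly precedes an edit. There are $O(d)$ disturbed positions.

The blocks of $z$ without disturbed positions correspond, in order, to identical blocks of $z'$. Corresponding blocks have the same patch. By Lemma 6, the patch of the block containing any fixed position has expected length $O(1)$. The patches thus contribute $O(d)$. ∎

**Lemma 9.** If $x$ has length $N$ and $N_1$ ones, and $j+1\le3B/4$, then
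$$\mathbb E\,\mathrm{ed}(F_j(x),F_{j+1}(x))=O\bigl(b(N_1/j+N/B)\bigr).$$

*Proof.* The label stream and the hashed pairs do not depend on $j$. Only the segment lengths and the patches can change. Given $\Lambda$, Lemma 4(c) and (1) bound the expected cost for the hash strings by
$$\sum_{t\ge1}|w_{j+1}(z_t)-w_j(z_t)|\cdot O\bigl(b+\mathbb E\,D(t)/B\bigr).$$
Apply Lemmas 3(d) and 5(a). A patch changes only if the search fails for one of the two indices, and (4) bounds this cost. ∎

**Proposition 10.** CHC is $O(b)$-smooth.

*Proof.* Let $x,x'$ be neighbors and $N=\max\{|x|,|x'|\}$. Their fractions of ones differ by at most $1/N$. With probability at most $3/N$, exactly one of them is complemented. By Proposition 7, the conditional expected cost is then $O(N+b)$. This case contributes $O(b)$.

Otherwise, the strings are still neighbors after the complementing step. Name them so that $\hat p(x)\le\hat p(x')$. Their indices satisfy $j\le j'$, and (2) gives $\mathbb E(j'-j)\le B/N$.

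Every index $i\ge j$ exceeds $B\hat p(x)$, so $N_1/i\le N/B$ for the string $x$. By Lemma 9, passing from $F_j(x)$ to $F_{j'}(x)$ costs
$$\frac BN\cdot O\!\left(\frac{bN}B\right)=O(b)$$
in expectation. Passing from $F_{j'}(x)$ to $F_{j'}(x')$ costs $O(b)$ by Lemma 8. The header has $O(b)$ bits. ∎

### 4.5 General alphabets and the optimal trade-off

**Theorem 11 (Smooth universal coding).** Fix $m\ge2$ and $k\ge0$. For every $\varepsilon\in(0,1/2]$, there is an $O(\log(1/\varepsilon))$-smooth seeded code on $\Sigma^*$, prefix-free for every seed, such that every $x$ satisfies
$$\mathbb E|f(x)|\le|x|H_k(x)+\varepsilon|x|+O\!\left(\log\frac{|x|+2}{\varepsilon}\right).$$
Encoding and decoding take $(|x|+1)\,\varepsilon^{-O(1)}$ word operations.

*Proof.* We use a wavelet-tree decomposition [19]. Write each letter as a word of $\lceil\log m\rceil$ bits. For each $\sigma\in\Sigma^k$ and each binary string $s$ shorter than these words, let $x_{\sigma,s}$ list the bit that follows $s$ in those letters of $x_\sigma$ whose word starts with $s$. There are $O(1)$ such lists, of total length $O(|x|)$. The chain rule gives
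$$\sum_{\sigma,s}|x_{\sigma,s}|H_0(x_{\sigma,s})=|x|H_k(x).$$

The lists and the first $\min\{k,|x|\}$ letters determine $x$. One reads the next letter from the lists of the current context until those lists are exhausted. An edit of $x$ removes and adds at most $k+1$ pairs of a context and a letter, so it causes $O(1)$ edits in the lists.

Store the initial letters in a fixed-length field and encode each list by CHC. Take $b=\lceil2\log(1/\varepsilon)\rceil+b_0$ for a large constant $b_0$. Propositions 7 and 10 give the two bounds.

The tables, including the part of the parsing rule used on the strings $y(x)$, have $2^{O(b)}$ entries. The three real numbers in the seed are only compared with rationals. One pass over the label stream identifies the literal or dictionary entry that precedes each new position. Each search then takes $B^{O(1)}$ operations, by its stopping rules. ∎

**Theorem 12 (Lower bound).** Let $1\le r\le n$. If a $\Delta$-smooth seeded code on $\Sigma^{\le n}$ satisfies $\mathbb E|f(0^n)|\le r$, then $\Delta\ge\log(n/r)-5$.

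*Proof.* Set $t=\lceil r\rceil\le2r$. Let $X$ be uniform over the $M=\binom nt$ binary strings of length $n$ with $t$ ones. Smoothness gives $\mathbb E|f(X)|\le r+\Delta t\le(1+\Delta)t$.

For every seed, injectivity gives $\Pr(|f(X)|\le\log M-s)\le2^{1-s}$. Integrating over $s\ge0$,
$$\mathbb E|f(X)|\ge\log M-3\ge t\log(n/t)-3.$$
Hence $\Delta\ge\log(n/t)-4\ge\log(n/r)-5$. ∎

Let $\Delta^*(n,r)$ be the infimum of the smoothness over all seeded codes on $\Sigma^{\le n}$ with $\mathbb E|f(x)|\le|x|H_k(x)+r$ for every $x$.

**Corollary 13 (Optimal trade-off).** There is a constant $C=C(m,k)$ such that, for $n\ge2$ and $C\log n\le r\le n/64$,
$$\Delta^*(n,r)=\Theta\bigl(\log(n/r)\bigr).$$
The upper bound is attained in polynomial time.

*Proof.* Apply Theorem 11 with $\varepsilon=r/(2n)$. Theorem 12 gives the lower bound, since $H_k(0^n)=0$. ∎

**Remark 14 (Fixing the seed).** In the deletion model of [7], the file $X$ of length $n$ comes from a mixture of i.i.d. sources. For every seed, prefix-freeness gives $\mathbb E|f(X)|\ge H(X)\ge\mathbb E[nH_0(X)]$. The average redundancy is thus nonnegative. By Markov's inequality, some fixed seed meets both bounds of Theorem 11 with $k=0$, averaged over the file and its deletions, with the redundancy and smoothness multiplied by at most 3.

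## 5 Grammar Hash Code (GHC)

We now replace the empirical entropy by the output length of an arbitrary compressor. Throughout this section, $n\ge2$.

### 5.1 Grammar features

Process a string in rounds, as in randomized recompression [14, 15].

- In an odd round, replace each maximal run $u^r$ with $r\ge2$ by a symbol $[u,r]$.
- In an even round, give each symbol an independent fair side, left or right. Replace each left symbol $u$ followed by a right symbol $v$ with $[u,v]$.

Created symbols are tagged with their round, so adjacent symbols are distinct after every odd round. All strings use the same sides. Almost surely, every nonempty string eventually becomes one symbol, and we discard the remaining seeds.

Let $\Phi(x)$ be the set of all symbols that occur in this process. Then $|\Phi(x)|\le2n$ for $x\in\Sigma^{\le n}$. A nonempty $x$ is the expansion of the longest symbol in $\Phi(x)$, so $\Phi$ is injective.

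**Lemma 15.** There is a constant $c=c(m)$ such that the following hold on $\Sigma^{\le n}$.

(a) For every seed, every $x$, and every $t\ge1$, at most $n^{ct}$ strings $y$ satisfy $|\Phi(x)\triangle\Phi(y)|=t$.

(b) For neighbors $x,x'$, $\mathbb E|\Phi(x)\triangle\Phi(x')|=O(\log n)$.

*Proof.* List the at most $t$ symbols of $\Phi(y)\setminus\Phi(x)$ by increasing expansion length. Each is a letter, a power of a known symbol, or a pair of known symbols. Here *known* means in $\Phi(x)$ or earlier in the list. This gives $O(n^2)$ choices for each expansion. Specifying the longest symbol then determines $y$, which proves (a).

For (b), we write the two strings after round $i$ as $\alpha_is_i\beta_i$ and $\alpha_is'_i\beta_i$, starting with $|s_0|,|s'_0|\le1$. Whether two adjacent symbols are merged depends only on those symbols. We may therefore take $s_{i+1}$ to consist of the symbols that cover $s_i$, the last symbol of $\alpha_i$, and the first symbol of $\beta_i$.

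An odd round increases $|s_i|$ by at most 2. In an even round, each adjacent pair is merged with probability $1/4$, so
$$\mathbb E|s_{i+1}|\le\tfrac34\bigl(\mathbb E|s_i|+2\bigr)+\tfrac14.$$
Induction gives $\mathbb E|s_i|\le15$ for all $i$.

In the same way, the expected number of adjacent pairs in the whole string shrinks by a factor of at least $4/3$ every two rounds. This number bounds the number of symbols created in the next round. A symbol of $\Phi(x)\setminus\Phi(x')$ created in round $i$ must lie in $s_i$. Hence
$$\mathbb E|\Phi(x)\setminus\Phi(x')|\le1+\sum_{i\ge1}\min\bigl\{15,\ n(3/4)^{\lfloor(i-1)/2\rfloor}\bigr\}=O(\log n).$$
The other difference is symmetric. ∎

### 5.2 Redundancy and smoothness

**Theorem 16 (Smoothing an arbitrary compressor).** For every injective $G:\Sigma^{\le n}\to\{0,1\}^*$, there is an $O(\log^3n)$-smooth seeded code $f$ on $\Sigma^{\le n}$ such that
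$$\mathbb E|f(x)|\le|G(x)|+O(\log n)\quad\text{for every }x.$$
The constants do not depend on $G$.

*Proof. Step 1 (regularize the lengths).* Each string has at most $2m(n+1)$ neighbors. Set $K=\lceil\log(2m(n+1))\rceil+1$ and $R=\lceil\log|\Sigma^{\le n}|\rceil$, and define
$$\ell(x)=\min\Bigl\{R,\ \min_y\bigl(|G(y)|+K\,\mathrm{ed}(x,y)\bigr)\Bigr\}.$$
Then $\ell(x)\le|G(x)|$, and $\ell$ changes by at most $K$ between neighbors. For $s<R$,
$$|\{x:\ell(x)\le s\}|\le\sum_{d\ge0}2^{s-Kd+1}\,2^{(K-1)d}=2^{s+2}.\tag{5}$$
The same bound is trivial for $s\ge R$.

*Step 2 (hash).* For each $i\ge1$, let $A_i$ contain each grammar symbol independently with probability
$$q_i=\min\{1/2,\ C(\log n)^2/i\},$$
where $C$ is a large constant. Set $L=L(x)=\ell(x)+\lceil2\log n\rceil$, so $2\le L=O(n)$. The hash of $x$ is the list of parities of $|A_i\cap\Phi(x)|$ for $L<i\le2L$.

If no other string has the same hash, let $f(x)$ be 0 followed by the hash. Otherwise, let $f(x)$ be 1 followed by an $R$-bit index of $x$. This map is injective for every seed.

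*Step 3 (collisions).* Condition on $\Phi$. Consider $y\ne x$ with $L(y)=L$, and set $t=|\Phi(x)\triangle\Phi(y)|$ and $q=q_{2L}$. The two hashes agree with probability at most
$$\left(\frac{1+(1-2q)^t}{2}\right)^{L}.$$

If $q=1/2$ or $qt\ge\ln L$, this is at most $2^{-L}(1+L^{-2})^L\le2^{1-L}$. By (5), these strings contribute at most $8n^{-2}$ in total.

Otherwise, $q=C(\log n)^2/(2L)$ and $\min\{qt,1\}\ge qt/\log L$. Since $(1+e^{-2u})/2\le e^{-\min\{u,1\}/3}$ for $u\ge0$, the probability is at most
$$\exp\left(-\frac{Ct(\log n)^2}{6\log L}\right)\le n^{-(c+2)t}$$
when $C$ is large. By Lemma 15(a), these strings contribute at most $2n^{-2}$.

Thus $x$ uses the index with probability at most $10n^{-2}$. Since $R=O(n)$, the length bound follows.

*Step 4 (smoothness).* For neighbors $x,x'$, the event that either uses the index contributes $O(1)$. Their ranges of hash indices differ in at most $3K$ elements, all at the ends of the ranges. There are at most $L(x)$ common indices, and each has $q_i\le C(\log n)^2/L(x)$. The expected number of common parities that differ is therefore at most
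$$C(\log n)^2\;\mathbb E|\Phi(x)\triangle\Phi(x')|=O(\log^3n),$$
by Lemma 15(b). ∎

If $|G(0^n)|=O(\log n)$, Theorem 12 shows that smoothness $\Omega(\log n)$ is necessary. The optimal bound for arbitrary compressors thus lies between $\log n$ and $\log^3n$ in order.

## 6 Conclusion

For seeded universal codes over a fixed alphabet, redundancy $r$ requires and allows smoothness of order $\log(n/r)$, throughout the range $C\log n\le r\le n/64$. CHC attains this bound in polynomial time. GHC gives polylogarithmic smoothness for every compressor with logarithmic additive overhead.

We leave three questions open. The first is whether the same trade-off holds without a seed, for worst-case edits. The second is whether smaller smoothness is possible under insertions and deletions for a fixed source of positive entropy, since our lower bound uses nearly constant strings. The third is whether Theorem 16 holds with smoothness $O(\log n)$.

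## Appendix A: Stable parsing

We prove Lemma 2. For the analysis, extend $y$ by $\#$ on the right as well. The *gram* at position $i$ is $g_i=y(i-6\tau,i]$. Call $i$ *periodic* if $g_i$ has a period of at most $2\tau$, and *aperiodic* otherwise. We use two facts.

1. If $i$ is aperiodic, then $g_i\ne g_{i'}$ for $0<|i-i'|\le2\tau$. Equality would give $g_i$ the period $|i-i'|$.
2. If $i$ and $i'$ are periodic and $|i-i'|\le2\tau$, then their grams have the same least period, and their union has this period.

The second fact follows from the Fine–Wilf theorem [20]: a word of length at least $P+P'$ with periods $P$ and $P'$ has period $\gcd(P,P')$. The two grams overlap in at least $4\tau$ symbols, so both least periods equal their greatest common divisor.

**The rule.** Draw a uniformly random order on the grams. Position $i$ is an *anchor* if one of the following holds:

- $i$ is periodic and $i-1$ is aperiodic;
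- all positions in $[i-\tau,i+\tau]$ are aperiodic, and $g_i$ is the first of their grams in the random order.

By the two facts, anchors are more than $\tau$ apart.

Define *cuts* starting from $-5\tau$. After a cut $c$, the next cut $c'$ is the first anchor in $[c+\tau,c+4\tau)$, if there is one. Otherwise, it is the leftmost position in $[c+\tau,c+3\tau)$ whose gram is lexicographically least. By induction, no anchor lies in $(c,c+\tau)$ for any cut $c$. Hence every anchor is a cut.

The difference $c'-c$ depends only on $y(c-7\tau,c+5\tau]$. This defines $\Lambda$, with each $e_t$ equal to a cut plus $5\tau$. The piece *starting at* $c$ is $y(c-7\tau,c'+5\tau]$.

**Effect of an edit.** Write $y=\alpha s\beta$ and $y'=\alpha s'\beta$. In both strings, renumber the positions so that $\beta$ begins at 1. Grams and anchors then agree at all positions $i\ge7\tau$.

Let $J$ be the least position $i\ge7\tau$ that is aperiodic or satisfies $i\ge|\beta|$. It does not depend on the random order. Let $A$ be the least position $i\ge J$ that is an anchor or satisfies $i\ge|\beta|$. We match three groups of pieces.

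- Pieces that end within $\alpha$ are common to both strings. All later pieces start at cuts $c>-10\tau$.
- Pieces that start at $c\ge A$ are common. Indeed, either $A$ is a cut of both strings, or there are no such pieces.
- Pieces that start at $c\in[11\tau,J-10\tau]$ are all equal to one piece, the same for both strings.

To see the last claim, note that $y(\tau,J-1]$ has a period $P\le2\tau$ and that $(7\tau,J)$ contains no anchor. The cut $c$ was therefore chosen lexicographically among $2\tau\ge P$ consecutive positions. So $g_c$ is the least gram of this periodic stretch, and it determines the piece. These cuts are equally spaced, with the same spacing in both strings, so their numbers differ by $O(1)$.

Every other piece starts in $(-10\tau,11\tau)$ or in $(J-10\tau,A)$. Hence
$$\mathrm{ed}(z(y),z(y'))=O\bigl(1+(A-J)/\tau\bigr).$$

**Distance to the next anchor.** Suppose $A-J\ge(2t+1)\tau$ with $t\ge1$. All positions in $[J,A)$ are aperiodic, since the first periodic one would be an anchor. Take $2t+1$ consecutive intervals of length $\tau$ starting at $J$. Each contains $\tau$ distinct grams, and adjacent intervals share none.

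Let $\mu_i$ be the least random rank of a gram in interval $i$. If $\mu_{i-1}>\mu_i<\mu_{i+1}$, then interval $i$ contains an anchor. Since this does not happen,
$$\mu_1<\cdots<\mu_{t+1}\qquad\text{or}\qquad\mu_{t+1}>\cdots>\mu_{2t+1}.$$

For either chain, add the intervals in decreasing order of $\mu_i$. Each of the last $t$ intervals must supply a new minimum. It adds at most $\tau$ new grams to at least $\tau$ old ones. Given the relative order of the old grams, it supplies a new minimum with probability at most $1/2$. Thus
$$\Pr\bigl(A-J\ge(2t+1)\tau\bigr)\le2^{1-t},$$
and $\mathbb E(A-J)=O(\tau)$. ∎

## Appendix B: Stable rounding

We prove Lemma 4. For each $i$, let $i^-$ be the last earlier position of level greater than $l_i$, or 0 if there is none. Set
$$I_i=\{i^-+1,\ldots,i\},\qquad S_i=\sum_{t\in I_i}c_t.$$
The *parent* of $i$ is the first later position of level at least $l_i$, if one exists.

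The children of $i$ are the positions of $I_i\setminus\{i\}$ whose level exceeds all later levels in that set. Their intervals partition $I_i\setminus\{i\}$. Their levels are distinct, so there are at most $b+1$ of them. Define
$$a_i=\lfloor S_i+\theta\rfloor-\sum_{t\text{ child of }i}\lfloor S_t+\theta\rfloor.$$
This depends only on $\theta$ and the first $i$ terms. By induction, $\sum_{t\in I_i}a_t=\lfloor S_i+\theta\rfloor$.

Similarly, every prefix $\{1,\ldots,i\}$ is partitioned by the intervals of the positions whose level exceeds all later levels in the prefix. There are at most $b+1$ such intervals, so the rounding error on a prefix is at most $b+1$. Subtracting two prefixes proves (a).

Call $i>t$ a *record after $t$* if no position strictly between them has level greater than $l_i$. Let $R_t$ be the number of these records. For $l<b$, a position of level at least $l$ has level exactly $l$ with probability $1/2$. The expected number of records of level $l$ is therefore at most 1. The expected number of positions of level $b$ is $D/B$. Thus
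$$\mathbb E\,R_t\le b+D/B.$$

Set $\eta_i=\lfloor S_i+\theta\rfloor-S_i\in(-1,1)$. Then
$$a_i=c_i+\eta_i-\sum_{t\text{ child of }i}\eta_t,$$
so each $\eta_i$ enters at most two of the integers. Compare the sequences with and without a position $t$. Another position can change its interval only if it is a record after $t$. It can change its parent only if it is a child of $t$. The other integers therefore change by at most $4R_t+2(b+1)+1$ in total. This proves (b).

For (c), each position $t$ lies in at most $1+R_t$ intervals $I_i$. By (2), given the levels,
$$\mathbb E\sum_i|a_i-a'_i|\le2\sum_i|S_i-S'_i|\le2\sum_t(1+R_t)\,|c_t-c'_t|.$$
Averaging over the levels completes the proof. ∎
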